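# One Inequality Used Twice: Last-Iterate Convergence under Negative Comonotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Gorbunov, Taylor, Horváth and Gidel proved $\mathcal O(1/N)$ last-iterate rates for the Proximal Point (PP), Extragradient (EG) and Optimistic Gradient (OG) methods under negative comonotonicity. Their proofs for EG and OG were found by computer. We derive all three rates from one three-point identity, applied once to the iterates and once to their operator values. The argument covers the full parameter ranges of the original statements and improves the constants for EG and OG. For EG with equal stepsizes, it gives the rate for exactly those parameters at which the method converges on the whole class.

## 1. Introduction

For a possibly set-valued operator $F:\mathbb R^d\rightrightarrows\mathbb R^d$, consider the problem
$$\text{find } x^*\in\mathbb R^d \text{ such that } 0\in F(x^*). \tag{IP}$$
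With a single stepsize $\gamma>0$, three classical methods share the update $x^{k+1}=x^k-\gamma F(\tilde x^k)$ and differ in the choice of $\tilde x^k$:
$$\tilde x^k=x^{k+1}\ \ \text{(PP)},\qquad \tilde x^k=x^k-\gamma F(x^k)\ \ \text{(EG)},\qquad \tilde x^k=x^k-\gamma F(\tilde x^{k-1})\ \ \text{(OG)}.$$
They are due to Martinet (1970), Korpelevich (1976) and Popov (1980), respectively. For set-valued $F$, the PP step means $x^k-x^{k+1}\in\gamma F(x^{k+1})$. OG starts from $\tilde x^0=x^0$, which is encoded by the convention $F(\tilde x^{-1})=0$, as in Gorbunov et al. (2022b).

A last-iterate rate usually rests on two estimates. One controls the distance to $x^*$ and makes the squared residuals summable. The other shows that the residuals decrease, and this is where computer search has been used. Our main observation is that the two estimates are the same inequality.

### 1.1. Preliminaries

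For $\rho\ge0$, the operator $F$ is *$\rho$-negative comonotone* if
$$\langle X-Y,x-y\rangle\ge-\rho\|X-Y\|^2\qquad\text{for all } X\in F(x),\ Y\in F(y). \tag{1}$$
Fix a solution $x^*$ and put $R=\|x^0-x^*\|$. The operator is *$\rho$-star-negative comonotone* if (1) holds for $(y,Y)=(x^*,0)$. In either class, $F$ is *maximal* if its graph cannot be enlarged within the class. Lipschitz operators are single-valued and defined everywhere.

The result to be proved is the following.

**Theorem 1.1** (Gorbunov et al., 2023). *The following hold for all $N\ge1$.*

**(PP)** *If $F$ is $\rho$-star-negative comonotone and $\gamma>2\rho$, then every PP sequence satisfies*
$$\frac1N\sum_{k=1}^N\|x^k-x^{k-1}\|^2\le\frac{\gamma R^2}{(\gamma-2\rho)N}.$$
*If $F$ is $\rho$-negative comonotone, then $\|x^k-x^{k-1}\|$ is nonincreasing, and $\|x^N-x^{N-1}\|^2$ obeys the same bound. The iterates exist when $F$ is maximal.*

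**(EG)** *If $F$ is $L$-Lipschitz and $\rho$-negative comonotone, and $4\rho\le\gamma\le 1/(2L)$, then $\|F(x^k)\|$ is nonincreasing and*
$$\|F(x^N)\|^2\le\frac{28R^2}{N\gamma^2+320\gamma\rho}.$$

**(OG)** *If $F$ is $L$-Lipschitz and $\rho$-negative comonotone, and $4\rho\le\gamma\le 10/(31L)$, then $P_k=\|F(x^k)\|^2+\|F(x^k)-F(\tilde x^{k-1})\|^2$ satisfies*
$$P_{k+1}\le P_k-\tfrac1{100}\|F(\tilde x^k)-F(\tilde x^{k-1})\|^2\quad(k\ge0),$$
*and*
$$\|F(x^N)\|^2\le\frac{717R^2}{N\gamma(\gamma-3\rho)+800\gamma^2}.$$

These are Theorems 3, 5 and 6 in the authors' slides. In the proceedings version they are Theorem 3.1 and the last-iterate parts of Theorems 4.2 and 4.4.

### 1.2. Related Work

**Monotone operators.** Last-iterate rates for EG and OG under monotonicity and Lipschitzness alone were proved by Gorbunov et al. (2022a,b) and Cai et al. (2022). For $\rho=0$, each half of our Lemma 2.1 is familiar. The first is Korpelevich's distance estimate, in the form used for inexact proximal steps by Solodov and Svaiter (1999). The second underlies the short proof that $\|F(x^k)\|$ decreases along unconstrained EG; see Cai et al. (2022).

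**Negative comonotone operators.** Luo and Tran-Dinh (2022) gave the first last-iterate rates for EG and OG in this class, with $\rho<1/(16L)$ for EG. The closest work is Gorbunov et al. (2023). From it we take the decreasing quantities $\|F(x^k)\|^2$ and $P_k$, and the use of scaled rotations as extremal examples.

Tran-Dinh (2023) and Tran-Dinh and Nguyen-Trung (2024) give elementary analyses of a parametrized family containing EG and OG. We follow their viewpoint in leaving the extrapolated point unspecified at first. To our knowledge, all of these works treat the distance and the residual by separate computations.

Convergence ranges for two different stepsizes are studied by Pethick et al. (2022), Böhm (2022) and the recent preprint arXiv:2612.33860. That setting is not considered here.

### 1.3. Contributions

◇ **One lemma for both estimates and all three methods.** Its proof is the expansion of two squares.

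◇ **Short proofs for EG and OG.** For EG, the lemma gives two inequalities of identical form, and summing them finishes the proof. There are no multipliers to guess, no Young parameters to tune and no time-dependent potential. OG needs one additional completed square for each estimate. For PP the lemma reproduces the known argument, which was already short.

◇ **Stronger conclusions from the same argument.** The table lists the gains. The range for EG is the largest possible with equal stepsizes.

| Method | Range in Theorem 1.1 | Range here | Bound here on $\gamma^2\Vert F(x^N)\Vert^2/R^2$, under the hypotheses of Theorem 1.1 |
|---|---|---|---|
| EG | $\rho L\le1/8$ | $\rho L<0.1357\ldots$ | $16/(N+56)$ |
| OG | $\rho L\le5/62$ | $\rho L\le1/11$ | $203/(N+935)$ |

## 2. A Closer Look at One Step

Translate so that $x^*=0$, and write $f=\gamma F$. Fix any $\theta\ge2\rho/\gamma$ and, if $F$ is $L$-Lipschitz, any $q\ge\gamma L$. Put
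$$\alpha=1-\theta,\qquad \beta=1+\theta+\theta^2,\qquad Q(u,v)=\|u\|^2-\|v\|^2-\theta\|u-v\|^2 .$$

Call $(u,v)$ an *increment* if it is the difference of two points of the graph of $f$. Negative comonotonicity and Lipschitzness give, respectively,
$$2\langle u,v\rangle\ge-\theta\|v\|^2,\qquad \|v\|\le q\|u\| \tag{2}$$
for every increment. By the first of these, every increment satisfies
$$Q(u,v)=\alpha\|u\|^2+2\theta\langle u,v\rangle-(1+\theta)\|v\|^2\ \ge\ \alpha\|u\|^2-\beta\|v\|^2. \tag{3}$$

**Lemma 2.1.** *Let $b\in f(\tilde x)$ and $x^+=x-b$. If $F$ is $\rho$-star-negative comonotone, then*
$$\|x\|^2-\|x^+\|^2\ge Q(x-\tilde x,\ x^+-\tilde x). \tag{4}$$
*If $F$ is $\rho$-negative comonotone, $a\in f(x)$ and $c\in f(x^+)$, then the same holds with $(a,b,c)$ in place of $(x,\tilde x,x^+)$:*
$$\|a\|^2-\|c\|^2\ge Q(a-b,\ c-b). \tag{5}$$

*Proof.* For any vectors $y,m,z$, expanding $\|y-m\|^2$ and $\|z-m\|^2$ gives
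$$\|y\|^2-\|z\|^2-Q(y-m,z-m)=2\langle m,y-z\rangle+\theta\|y-z\|^2 .$$
The right-hand side is nonnegative whenever $(m,y-z)$ satisfies the first inequality in (2). For $(y,m,z)=(x,\tilde x,x^+)$, this pair is $(\tilde x,b)$, the increment between $\tilde x$ and $x^*$. For $(y,m,z)=(a,b,c)$, it is $(x-x^+,a-c)$, the increment between $x$ and $x^+$. ∎

**The case of equality.** Identify $\mathbb R^2$ with $\mathbb C$ and take $\theta=2\rho/\gamma$. For each $t>0$ with $\theta t\le2$, there is a scaled rotation
$$f(z)=\lambda z,\qquad |\lambda|=t,\qquad 2\operatorname{Re}\lambda=-\theta t^2. \tag{6}$$
All its increments satisfy $2\langle u,v\rangle=-\theta\|v\|^2$. Hence $F=f/\gamma$ is $\rho$-negative comonotone, and (3), (4) and (5) are equalities for it.

## 3. Proximal Point Method

For PP we have $\tilde x=x^+$, so the second argument of $Q$ vanishes, and $Q(u,0)=\alpha\|u\|^2$.

*Proof of Theorem 1.1 (PP).* Take $\theta=2\rho/\gamma$, so that $\alpha=(\gamma-2\rho)/\gamma>0$. For $k\ge1$ let $g^k=x^{k-1}-x^k\in f(x^k)$. By (4),
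$$\|x^{k-1}\|^2-\|x^k\|^2\ge\alpha\|g^k\|^2,$$
and summing proves the first bound. Under negative comonotonicity, (5) with $a=g^k$ and $b=c=g^{k+1}$ gives
$$\|g^k\|^2-\|g^{k+1}\|^2\ge\alpha\|g^k-g^{k+1}\|^2\ge0.$$
So $\|g^N\|^2$ is at most the average of $\|g^1\|^2,\dots,\|g^N\|^2$.

Existence is standard. If $F$ is maximally $\rho$-negative comonotone, then $A=F^{-1}+\rho\,\mathrm{Id}$ is maximally monotone, because the bijection $(x,X)\mapsto(X,x+\rho X)$ turns (1) into monotonicity. Minty's theorem (1962) states that for maximally monotone $A$, any $\tau>0$ and any $x$, exactly one $X$ satisfies $x\in A(X)+\tau X$. For $\tau=\gamma-\rho$ this reads $X\in F(x-\gamma X)$, which is the PP step from $x$. If $F$ is maximal in the star class, its graph contains every pair $(x,0)$, so a step exists trivially. ∎

Existence does require an assumption such as maximality, which the proceedings version makes explicit. For example, the single-valued sign function on $\mathbb R$ is monotone but admits no step from $\gamma/2$.

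The worst-case example of Gorbunov et al. (2023) is (6) with $t^2=1/(\alpha N)$, which is admissible when $N\ge\rho^2/(\gamma(\gamma-2\rho))$. Since $|1+\lambda|^2=1+\alpha t^2=1+1/N$, it gives
$$\|F(x^{N+1})\|^2=\frac{R^2}{\gamma(\gamma-2\rho)N(1+1/N)^{N+1}}.$$

## 4. Extragradient-Based Methods

Throughout this section $F$ is $L$-Lipschitz and $\rho$-negative comonotone. Write $a_k=f(x^k)$ and $b_k=f(\tilde x^k)$. Note that $\|a_0\|\le qR$.

**Extragradient.** For EG, the arguments of $Q$ in both (4) and (5) are increments, so (3) applies directly.

**Theorem 4.1.** *If $\delta:=\alpha-\beta q^2>0$, then along EG the sequence $\|F(x^k)\|$ is nonincreasing, and*
$$\|F(x^N)\|^2\le\frac{R^2}{\gamma^2(\delta N+\beta/\alpha)}\qquad(N\ge0).$$

*Proof.* Let $u_k=a_k-b_k$. Since $x^k-\tilde x^k=a_k$ and $x^{k+1}-\tilde x^k=u_k$, both $(a_k,u_k)$ and $(u_k,a_{k+1}-b_k)$ are increments. Lemma 2.1, (3) and (2) give
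$$\begin{aligned}
\|x^k\|^2-\|x^{k+1}\|^2&\ge\alpha\|a_k\|^2-\beta\|u_k\|^2,\\
\|a_k\|^2-\|a_{k+1}\|^2&\ge\alpha\|u_k\|^2-\beta\|a_{k+1}-b_k\|^2\ge\delta\|u_k\|^2 .
\end{aligned}\tag{7}$$
The second line shows that $\|a_k\|$ is nonincreasing. Summing each line over $0\le k<N$, we get
$$\alpha N\|a_N\|^2\le R^2+\beta\sum_{k<N}\|u_k\|^2\le R^2+\frac\beta\delta\left(q^2R^2-\|a_N\|^2\right).$$
As $\delta+\beta q^2=\alpha$, this says $(\alpha\delta N+\beta)\|a_N\|^2\le\alpha R^2$. ∎

*Proof of Theorem 1.1 (EG).* Take $\theta=q=1/2$. Then $\alpha=1/2$, $\beta=7/4$ and $\delta=1/16$. So $\|F(x^k)\|$ is nonincreasing and, using $4\rho\le\gamma$,
$$\|F(x^N)\|^2\le\frac{16R^2}{\gamma^2(N+56)}\le\frac{28R^2}{\gamma^2(N+80)}\le\frac{28R^2}{N\gamma^2+320\gamma\rho}.\qquad∎$$

The condition $\delta>0$ cannot be weakened.

**Theorem 4.2.** *Let $L,\gamma>0$ and $\rho\ge0$, and set $\theta=2\rho/\gamma$ and $q=\gamma L$. If $\delta\le0$, there is an $L$-Lipschitz, $\rho$-negative comonotone operator on $\mathbb R^2$ for which EG satisfies $\|F(x^N)\|\ge\|F(x^0)\|>0$ for all $N$ and all $x^0\ne0$.*

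*Proof.* Use (6) with $t=q$ if $\theta q\le2$, and with $t=2/\theta$ otherwise. In both cases $t\le q$, so $F$ is $L$-Lipschitz. Also $\alpha-\beta t^2\le0$: in the first case this number is $\delta$, and in the second $\beta t^2\ge\theta^2t^2=4$. The first line of (7) is an equality for this operator, so
$$\|x^k\|^2-\|x^{k+1}\|^2=t^2(\alpha-\beta t^2)\|x^k\|^2\le0 .$$
The claim follows from $\|F(x^k)\|=t\|x^k\|/\gamma$. ∎

With these choices of $\theta$ and $q$ we have $\rho L=\theta q/2$. Hence some stepsize makes EG converge on the whole class if and only if
$$\rho L<\max_{0\le\theta\le1}\ \frac\theta2\sqrt{\frac{1-\theta}{1+\theta+\theta^2}}=0.1357\ldots,$$
and every such stepsize has an $\mathcal O(1/N)$ last-iterate rate.

**Optimistic gradient.** Here the arguments of $Q$ need not be increments. Completing a square takes the place of (3).

**Theorem 4.3.** *Suppose that $(4+\theta^2)q^2<\alpha$, and put*
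$$\varepsilon=\frac{\alpha-(4+\theta^2)q^2}{2-\theta},\qquad M=\frac{9}{\alpha^2\varepsilon}.$$
*Then along OG, for all $k,N\ge0$,*
$$P_{k+1}\le P_k-\varepsilon\|F(\tilde x^k)-F(\tilde x^{k-1})\|^2,\qquad \|F(x^N)\|^2\le P_N\le\frac{(4/\alpha+2Mq^2)R^2}{\gamma^2(N+M)}.$$

*Proof.* The hypothesis forces $0<\alpha\le1$ and $q<1/2$. Let $\Psi_k=\gamma^2P_k$, recall that $b_{-1}=0$, and for fixed $k\ge0$ put
$$u=a_k-b_k,\qquad v=a_{k+1}-b_k,\qquad e=b_{k-1}-b_k=x^{k+1}-\tilde x^k .$$
Then $(e,v)$ is an increment, $\Psi_k=\|a_k\|^2+\|u-e\|^2$, and $\Psi_{k+1}=\|a_{k+1}\|^2+\|v\|^2$.

*Residuals.* Apply (5), minimize over $u$, and then use (2) for $(e,v)$:
$$\begin{aligned}
\Psi_k-\Psi_{k+1}&\ge Q(u,v)+\|u-e\|^2-\|v\|^2\\
&=(2-\theta)\|u\|^2-2\langle u,e-\theta v\rangle+\|e\|^2-(2+\theta)\|v\|^2\\
&\ge-\frac{\|e-\theta v\|^2}{2-\theta}+\|e\|^2-(2+\theta)\|v\|^2\\
&=\frac{\alpha\|e\|^2+2\theta\langle e,v\rangle-4\|v\|^2}{2-\theta}\ \ge\ \varepsilon\|e\|^2 .
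\end{aligned}\tag{8}$$
This is the first claim.

*Distances.* Since $x^k-\tilde x^k=b_k+e$, inequality (4) and $\|b_k+2e/\alpha\|^2\ge0$ give
$$\Delta_k:=\|x^k\|^2-\|x^{k+1}\|^2\ge Q(b_k+e,e)=\alpha\|b_k\|^2+2\langle b_k,e\rangle\ge\frac\alpha2\|b_k\|^2-\frac2\alpha\|e\|^2 .$$
Combining this with $a_{k+1}=b_k+v$, with $3\|v\|^2\le\|e\|^2$ and with (8), we obtain
$$\Psi_{k+1}\le2\|b_k\|^2+3\|v\|^2\le\frac4\alpha\Delta_k+\frac9{\alpha^2}\|e\|^2\le\frac4\alpha\Delta_k+M(\Psi_k-\Psi_{k+1}).$$
Sum over $0\le k<N$. Since $\Psi_k$ is nonincreasing, $(N+M)\Psi_N\le4R^2/\alpha+M\Psi_0$. Finally, $\Psi_0=2\|a_0\|^2\le2q^2R^2$. ∎

*Proof of Theorem 1.1 (OG).* Take $\theta=1/2$ and $q=10/31$. Then $\varepsilon=37/961>1/100$, which gives the stated decrease of $P_k$. Moreover $M=34596/37>935$ and $4/\alpha+2Mq^2=8+7200/37<203$. Therefore
$$\|F(x^N)\|^2\le\frac{203R^2}{\gamma^2(N+935)}\le\frac{717R^2}{N\gamma(\gamma-3\rho)+800\gamma^2}.\qquad∎$$

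The choice $\theta=2/3$, $q=3/11$ also meets the hypothesis of Theorem 4.3, because $40/121<1/3$. So OG with $\gamma=3/(11L)$ has an $\mathcal O(1/N)$ last-iterate rate for every $\rho\le1/(11L)$.

## 5. Discussion

The proofs rest on the two roles of the vector $b=\gamma F(\tilde x)$. As an operator value it is paired with $\tilde x-x^*$, which gives the distance estimate. As the displacement $x-x^+$ it is paired with $\gamma F(x)-\gamma F(x^+)$, which gives the residual estimate.

Gorbunov et al. (2023) ask whether EG has an $\mathcal O(1/N)$ last-iterate rate for $1/8<\rho L<1/2$. Theorems 4.1 and 4.2 answer this for equal extrapolation and update stepsizes. They do not address unequal stepsizes, and we do not claim that the range obtained for OG is optimal.
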